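\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\IN}{\mathcal{IN}}
\newcommand{\Cov}{\mathcal{C}}

\title{Problem Decomposition and PAC Learnability of Global Optima:\\
A Short Deterministic Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based genetic algorithms rest on the idea that a problem with little
linkage can be solved in small pieces. Yu, Chang, and Chen formalized this
idea for problems with a unique optimum and no weak epistasis, and concluded
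that the optimum is probably approximately correct (PAC) learnable when the
decomposition difficulty is bounded. This paper proves that conclusion with
one short lemma and an elimination argument. For $\ell$ genes and difficulty
$k$, the optimum is found with certainty in at most $(4\ell)^k$ evaluations,
and only the in-degree half of the definition of difficulty is used. Their
problem decomposition theorem and epistasis blanket theorem follow from the
same lemma in a few lines each. Our learner differs from theirs, and a change
is necessary: we give problems of difficulty five on which their learner
fails with probability at least $1/8-o(1)$ for every polynomial population
size.
\end{abstract}

\section{Introduction}

Since the work of Holland~\cite{Holland}, the design of genetic algorithms
(GAs) has been guided by linkage, the notion that certain genes should be
handled together. Goldberg~\cite{Goldberg} made problem decomposition the
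center of a design methodology, and model-based GAs pursue it by recombining
genes according to a model of the linkage. A theory of these algorithms has to
say what linkage is and why a problem with little of it is easy.

Several answers exist. Munetomo and Goldberg~\cite{MG} detected linkage
through non-monotonic responses to perturbations. Heckendorn and
Wright~\cite{HW} recovered the Walsh coefficients of a black-box function
whose interactions have bounded order. Kaznatcheev and Vazquez
Alferez~\cite{KV} showed that many local search algorithms are efficient when
each gene prefers its optimal allele once its predecessors in some partial
order are correct.

The work closest to ours is that of Yu, Chang, and Chen~\cite{YCC}, who
defined an epistatic graph in terms of constrained optima. Their main
conclusion is that global optima are PAC learnable when both the in-degrees
and the strongly connected components (SCCs) of this graph are
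bounded~\cite[Corollary~26]{YCC}. To reach it, they prove a problem
decomposition theorem and an epistasis blanket theorem, bound the sizes of the
sets selected by a randomized algorithm called iterative partial enumeration
(IPE), and estimate its error probability step by step. For problem size
$\ell$, difficulty $k$, and failure probability $\delta$, the cost they state
is $O(2^{k+k^2+k^3}\ell^{k+1}\ln(\ell/\delta))$ evaluations. We know of no
other proof.

This paper takes a shorter route. Its contributions are the following.
\begin{enumerate}
\item We prove PAC learnability directly from one lemma
(Lemma~\ref{lem:local}, Theorem~\ref{thm:main}, and
Corollary~\ref{cor:pac}). The proof involves no probability, no SCCs, and
neither of the two structural theorems. It gives the bound $(4\ell)^k$.
\item From the same lemma we also obtain
\begin{itemize}
\item the problem decomposition theorem (Theorem~\ref{thm:dec}),
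\item the epistasis blanket theorem (Theorem~\ref{thm:blanket}), and
\item learnability from a bound on the SCCs alone (Theorem~\ref{thm:scc}).
\end{itemize}
\item We show that the claim of~\cite[Theorem~25]{YCC}, that IPE in
particular is a PAC learner, is false (Proposition~\ref{prop:ipe}). That claim
is therefore replaced here rather than reproved.
\end{enumerate}

Two ingredients are borrowed. Lemma~\ref{lem:local} is a reformulation
of~\cite[Proposition~7]{YCC}, and the elimination is the staircase search used
for saddlepoints of matrices; see~\cite{DHJKW} and~\cite[Lemma~2.1]{Dallant}.
The new observation is that the lemma makes each optimal allele the
saddlepoint value of a matrix whose entries can be computed without knowing
the graph. Everything we use is proved below.

Section~\ref{sec:epi} gives the definitions and the lemma.
Section~\ref{sec:dec} derives the two structural theorems.
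Section~\ref{sec:pac} treats learnability; its main proof can be read
immediately after Section~\ref{sec:epi}. Section~\ref{sec:conc} summarizes the
results.

\section{Epistasis and Local Optimality}
\label{sec:epi}

This section recalls the framework of~\cite{YCC} and isolates the one property
of epistasis that we need.

\subsection{Notation and Assumptions}

Let $V$ be a set of $\ell$ loci. A chromosome is a vector $x\in\{0,1\}^V$, and
the real-valued fitness $f$ is to be maximized.

\begin{assumption}\label{asm:unique}
The fitness $f$ has exactly one maximizer, denoted by $g$.
\end{assumption}

We say that $x$ is \emph{correct} at $v$ if $x[v]=g[v]$.

\begin{definition}
An \textbf{assignment} $A$ prescribes alleles on a set $\Cov(A)\subseteq V$,
its \textbf{coverage}. We write $\{(S,g)\}$ for the restriction of $g$ to $S$.
The set $\Psi_A$ of \textbf{constrained optima} consists of the fittest
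chromosomes among those that agree with $A$, and
$\Psi_A[v]=\{x[v]: x\in\Psi_A\}$.
\end{definition}

\begin{definition}
A nonempty set $S\subseteq V-\{v\}$ is \textbf{epistatic} to $v$, written
$S\Rightarrow v$, if for each $s\in S$ there is an assignment $A$ with
coverage $S$ such that deleting the allele at $s$ from $A$ changes
$\Psi_A[v]$. This epistasis is \textbf{weak} if $|S|\ge2$ and no proper subset
of $S$ is epistatic to $v$.
\end{definition}

\begin{assumption}\label{asm:weak}
No epistasis of $f$ is weak.
\end{assumption}

These are the two standing assumptions of~\cite{YCC}, and we keep them
throughout.

\begin{definition}
The \textbf{epistatic graph} (EG) has vertex set $V$ and an edge from $u$ to
$v$ whenever $\{u\}\Rightarrow v$. Let $\IN(v)$ be the set of in-neighbors of
$v$, and put
\[
N(v)=\{v\}\cup\IN(v),\qquad \IN(S)=\bigcup_{v\in S}\IN(v),\qquad
\IN^2(S)=\IN(\IN(S)).
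\]
The \textbf{in-closure} $\IN^*(v)$ consists of $v$ and all loci with a
directed path to $v$. The \textbf{decomposition difficulty} is the least $k$
such that every set $N(v)$ and every SCC has at most $k$ loci.
\end{definition}

\subsection{The Local Optimality Lemma}

\begin{definition}
A chromosome $x$ is \textbf{$S$-optimal} if no change confined to the loci of
$S$ increases its fitness.
\end{definition}

An $S$-optimal chromosome is also $T$-optimal for every $T\subseteq S$, and
one can be found with $2^{|S|}$ evaluations by fixing the other loci
arbitrarily. The members of $\Psi_A$ are exactly the $(V-\Cov(A))$-optimal
chromosomes that agree with $A$. The following proof merges the arguments
of~\cite[Propositions~5 and~7]{YCC} into one minimal choice.

\begin{lemma}\label{lem:local}
Every $N(v)$-optimal chromosome is correct at $v$.
\end{lemma}
\begin{proof}
Call an assignment $A$ \emph{misleading} if $\Cov(A)\cap N(v)=\emptyset$ and
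$\Psi_A[v]\ne\{g[v]\}$. A counterexample to the lemma, restricted to $V-N(v)$,
would be misleading. Choose a misleading $A$ whose coverage $S$ has minimum
size. Since $\Psi_\emptyset=\{g\}$, the set $S$ is nonempty. By minimality,
$\Psi_B[v]=\{g[v]\}$ whenever $\Cov(B)\subsetneq S$. Hence $S\Rightarrow v$,
with $A$ as the witness for every $s\in S$, while no proper subset of $S$ is
epistatic to $v$. If $|S|=1$, this contradicts $S\cap N(v)=\emptyset$. If
$|S|\ge2$, it contradicts Assumption~\ref{asm:weak}.
\end{proof}

\section{Problem Decomposition and Epistasis Blankets}
\label{sec:dec}

This section derives the two structural theorems of~\cite{YCC}, Theorems~13
and~21 there, by applying Lemma~\ref{lem:local} to several loci at once.

\subsection{Stationary Optima}

\begin{definition}
A nonempty assignment $A$ is a \textbf{stationary optimum} (SO) if, for every
setting of the loci outside $\Cov(A)$, it is strictly fitter than every other
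pattern on $\Cov(A)$. A smallest SO that covers $v$ is denoted by
$\mathcal{M}_{SO}(v)$.
\end{definition}

\begin{theorem}[Problem Decomposition Theorem]\label{thm:dec}
The SOs are exactly the assignments $\{(W,g)\}$ with $W\neq\emptyset$ and
$\IN(W)\subseteq W$. In particular, $\mathcal{M}_{SO}(v)=\{(\IN^*(v),g)\}$.
\end{theorem}
\begin{proof}
An assignment with nonempty coverage $W$ is an SO exactly when all $W$-optimal
chromosomes agree with it. Since $g$ is $W$-optimal, the only candidate is
$\{(W,g)\}$. If $\IN(W)\subseteq W$, then $N(v)\subseteq W$ for all $v\in W$,
so the candidate is an SO by Lemma~\ref{lem:local}.

Conversely, suppose that it is an SO, and let $u\notin W$. A constrained
optimum with only $u$ prescribed is $W$-optimal and hence correct on $W$. Thus
$u\notin\IN(W)$. The last claim holds because $\IN^*(v)$ is the least set
$W\ni v$ with $\IN(W)\subseteq W$.
\end{proof}

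\subsection{Epistasis Blankets}

The original form of the next theorem says that $g[s]$ belongs to the set on
the left. We obtain equality.

\begin{theorem}[Epistasis Blanket Theorem]\label{thm:blanket}
Let $S\subseteq V$, and let $R$ be an assignment with coverage
$V-S-\IN(S)-\IN^2(S)$. Then
\[
\Psi_{\{(\IN(S)-S,\,g)\}\cup R}[s]=\{g[s]\}\qquad\text{for all }s\in S.
\]
\end{theorem}
\begin{proof}
For each $w\in S\cup\IN(S)$, the set $N(w)$ is disjoint from $\Cov(R)$. By
Lemma~\ref{lem:local}, every member of $\Psi_R$ is therefore correct on
$S\cup\IN(S)$. In particular, the additional constraint $\{(\IN(S)-S,g)\}$
leaves $\Psi_R$ unchanged.
\end{proof}

\section{Global Optima of Problems with Bounded Difficulty Can Be Learned
Exactly}
\label{sec:pac}

In this section the EG is unknown. The learner may evaluate $f$ and is given
an upper bound $k$, which we may take to be at most $\ell$. The same bound is
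used in~\cite{YCC} to choose the population size.

The following adaptation of Valiant's notion~\cite{Valiant} is
from~\cite{YCC}. A hypothesis accepts or rejects each chromosome. Its
\emph{extreme balanced accuracy} is the average of its specificity and the
indicator that it accepts $g$. The optimum is \emph{PAC learnable} if some
algorithm reaches accuracy at least $1-\epsilon$ with probability at least
$1-\delta$, using a number of evaluations polynomial in $\ell$, $1/\epsilon$,
and $1/\delta$. The hypothesis that accepts only $g$ has accuracy $1$, so it
suffices to find $g$.

\subsection{Bounded In-degree Implies PAC Learnability}

Fix a locus $v$, and consider a matrix whose rows and columns are indexed by
the $k$-sets containing $v$. In position $(S,T)$, put the allele at $v$ of any
$(S\cup T)$-optimal chromosome. If $S\supseteq N(v)$, then by
Lemma~\ref{lem:local} both the row and the column of $S$ consist entirely of
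$g[v]$. Algorithm~\ref{alg:elim} walks through this matrix, moving down on a
$1$ and right on a $0$. It cannot cross a row of zeros or a column of ones, so
the side on which it leaves reveals $g[v]$.

\begin{algorithm}[ht]
\caption{Pairwise Elimination}\label{alg:elim}
\DontPrintSemicolon
\KwIn{$k$, with $1\le k\le\ell$}
\KwOut{a chromosome $h$}
\For{each $v\in V$}{
  List the $k$-subsets of $V$ that contain $v$ as $S_1,\dots,S_M$.\;
  $i_0\leftarrow1$, $i_1\leftarrow1$\;
  \While{$i_0\le M$ and $i_1\le M$}{
    Find an $(S_{i_0}\cup S_{i_1})$-optimal chromosome $x$ by enumeration.\;
    Increase $i_{1-x[v]}$ by one.\;
  }
  $h[v]\leftarrow$ the allele $a$ for which $i_a\le M$\;
}
\Return $h$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
If $|N(v)|\le k$ for all $v\in V$, then Algorithm~\ref{alg:elim} returns $g$
after at most $(4\ell)^k$ evaluations.
\end{theorem}
\begin{proof}
Fix $v$, and choose $j$ with $N(v)\subseteq S_j$. Whenever $i_{g[v]}=j$, the
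chromosome $x$ is $N(v)$-optimal. Then $x[v]=g[v]$ by Lemma~\ref{lem:local},
and it is the other index that increases. Hence $i_{g[v]}$ never exceeds $j$,
and $h[v]=g[v]$.

Each locus takes fewer than $2M$ iterations, where
$M=\binom{\ell-1}{k-1}\le\ell^{k-1}$. Each iteration takes at most $2^{2k-1}$
evaluations, since the two sets share $v$. The total is at most
$4^k\ell M\le(4\ell)^k$.
\end{proof}

Decomposition difficulty at most $k$ includes the condition $|N(v)|\le k$.
This completes the proof of the main conclusion of~\cite{YCC}.

\begin{corollary}\label{cor:pac}
For problems of decomposition difficulty $O(1)$, the global optimum is PAC
learnable, even with $\epsilon=\delta=0$.
\end{corollary}

\subsection{Bounded SCCs Also Suffice}

The other half of the definition of difficulty is sufficient on its own as
well. A \emph{sweep} visits all $k$-subsets $S$ of $V$ in any order, and at
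each one makes the current chromosome $S$-optimal by changing only loci in
$S$. The proof below is a block version of the level-by-level argument
in~\cite{KV}; compare also~\cite[Theorem~16]{YCC}, where the EG is known.

\begin{theorem}\label{thm:scc}
If every SCC has at most $k$ loci, then $\ell$ sweeps turn any chromosome into
$g$, using at most $2^k\ell^{k+1}$ evaluations.
\end{theorem}
\begin{proof}
Order the SCCs topologically, and let $W_j$ be the union of the first $j$. By
Theorem~\ref{thm:dec}, $\{(W_j,g)\}$ is an SO for $j\ge1$. A chromosome that
is correct on $W_j-S$ is therefore correct on all of $W_j$ after the step at
$S$; otherwise, correcting $W_j$ would be an improvement confined to $S$. It
follows that correctness on $W_j$ is never lost. It also follows that
correctness on $W_{j-1}$ extends to $W_j$ as soon as $S$ contains the $j$-th
SCC, which happens in every sweep.
\end{proof}

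\subsection{Iterative Partial Enumeration Is Not a PAC Learner}

This subsection explains why we changed the learner. None of the preceding
proofs depends on it.

IPE~\cite[Algorithms~2 and~3]{YCC} draws a population of $n$ independent
uniform chromosomes once. It then tests sets of unfrozen loci whose size is
given by a counter, initially $1$. A set is \emph{accepted} if the same
pattern on it is strictly best in every chromosome of the population. That
pattern is then written into all chromosomes, its loci are frozen, and the
counter is reset to $1$. The counter increases when all sets of the current
size have been rejected. IPE returns a chromosome once every locus is frozen.
According to~\cite[Theorem~25]{YCC}, if the difficulty is bounded, a suitable
$n$ makes IPE return $g$ with probability at least $1-\delta$ in polynomially
many evaluations.

Let $m\ge2$ and $\ell=6m$. Divide $V$ into $3m$ \emph{blocks} in the following
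order: pairs $P_1,\dots,P_m$, triples $T_1,\dots,T_m$, and single loci
$y_1,\dots,y_m$. A chromosome $x$ gives each block a binary \emph{digit}. The
digits $p_i$ and $t_i$ are the disjunctions of the alleles on $P_i$ and $T_i$,
respectively. Put $z=\neg(p_1\vee\dots\vee p_m)$ and $c_0=0$. The digit of
$y_i$ is
\[
c_i=\begin{cases}
x[y_i]\oplus\bigl(z\wedge(c_{i-1}\vee t_i)\bigr) & \text{if } i<m,\\
x[y_m]\oplus(c_{m-1}\vee t_m) & \text{if } i=m,
\end{cases}
\]
where $\oplus$ is addition modulo $2$. Let $-f(x)$ be the integer with binary
expansion $p_1\cdots p_m\,t_1\cdots t_m\,c_1\cdots c_m$.

\begin{proposition}\label{prop:example}
This fitness satisfies Assumptions~\ref{asm:unique} and~\ref{asm:weak}, its
optimum is the zero chromosome, and its decomposition difficulty is $5$.
\end{proposition}
\begin{proof}
The digit of a block depends only on that block and earlier ones. Given the
earlier blocks, exactly one pattern makes the digit $0$, and this is the zero
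pattern if the earlier blocks are zero. Thus the zero chromosome is the unique
optimum, and
\begin{equation}\label{eq:digit}
\text{an $S$-optimal chromosome has digit $0$ on every block contained in $S$.}
\end{equation}

Subject to $x[u]=1$, the fittest chromosomes are those whose only nonzero
digit belongs to the block of $u$. In them, the other loci of that block are
arbitrary. Outside that block they are zero, except that $x[y_i]=1$ when
$u\in T_i$ or $u=y_{i-1}$. Hence $N(v)$ is the block of $v$ when $v$ lies in a
pair or triple, and $N(y_i)=T_i\cup\{y_{i-1},y_i\}$, with $y_0$ omitted. The
SCCs are the blocks, so the difficulty is $5$.

By~\eqref{eq:digit}, every $N(v)$-optimal chromosome is zero at $v$; for
$v=y_i$, use $t_i=c_{i-1}=c_i=0$. Consequently $\Psi_A[v]=\{0\}$ whenever
$\Cov(A)$ avoids $N(v)$. Every set epistatic to $v$ thus contains a member of
$\IN(v)$, and no epistasis is weak.
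\end{proof}

\begin{proposition}\label{prop:ipe}
For every $n\ge1$ and every order of testing sets of equal size, IPE returns
the optimum of this fitness with probability at most $(7/8)^n+2n(7/8)^m$.
\end{proposition}
\begin{proof}
Except with probability at most $n(3/4)^m+n(7/8)^m+(7/8)^n$, the initial
population has both of the following properties.
\begin{enumerate}
\item[(a)] Every chromosome has a pair equal to $11$ and a triple equal to
$111$.
\item[(b)] Some chromosome has $T_m$ equal to $111$.
\end{enumerate}
Assume (a) and (b), and suppose that IPE succeeds, so that it freezes only
zeros. We derive a contradiction.

Call a pair or triple \emph{full} if it consists of ones in some initial
chromosome. In that chromosome, changing only part of the block has no effect
on the fitness. Because ties cause rejection, a full block can only be frozen
all at once. In particular, the counter must reach $3$. For $j=2,3$, let
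$\tau_j$ be the time at which it first reaches $j$. At $\tau_j$, all full
blocks of size at least $j$ are untouched, and the current population rejects
every nonempty set of fewer than $j$ unfrozen loci.
\begin{itemize}
\item At $\tau_2$, every chromosome has $z=0$ by (a), so $c_i=x[y_i]$ for
$i<m$. Any such $y_i$ would be accepted if it were unfrozen. Hence
$y_1,\dots,y_{m-1}$ are already frozen.
\item At $\tau_3$, all pairs are frozen, because the unfrozen part of a pair
would be accepted with the zero pattern. Hence every chromosome has $z=1$.
\item At $\tau_3$, the locus $y_m$ is unfrozen. Indeed, the chromosome in (b)
has kept $t_m=1$, so by~\eqref{eq:digit} an accepted set containing $y_m$
would have given it the allele $1$.
\end{itemize}
At $\tau_3$, every chromosome therefore has $c_i=c_{i-1}\vee t_i$ for $i<m$.
By (a),
\[
c_m=x[y_m]\oplus(t_1\vee\dots\vee t_m)=x[y_m]\oplus1 .
\]
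The population thus accepts $\{y_m\}$ with the allele $1$, although at
$\tau_3$ it rejects every unfrozen singleton.
\end{proof}

An accepted test costs at least $n$ evaluations, so a polynomial budget forces
$n$ to be polynomial in $\ell$. The success probability is then at most
$7/8+o(1)$, which refutes~\cite[Theorem~25]{YCC} at $\delta=1/10$. For the
logarithmic population size proposed there, it tends to $0$.

The step that fails is~\cite[Lemma~23]{YCC}. It treats the alleles on
$\IN^2(S)$ as uniformly random, although IPE may already have frozen them. Even
a correctly frozen allele can exclude the pattern on $\IN^2(S)$ that the
blanket theorem supplies, since that pattern need not agree with $g$.

\section{Conclusion}
\label{sec:conc}

In the absence of weak epistasis, optimizing any set of loci that contains
$N(v)$ sets $v$ correctly. This fact gives the problem decomposition theorem
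and the epistasis blanket theorem directly. Applied to unions of two candidate
sets, it also determines the global optimum without any knowledge of the EG.
Table~\ref{tbl:summary} collects the algorithmic results.

\begin{table}[ht]
\centering
\caption{Results for an unknown EG under Assumptions~\ref{asm:unique}
and~\ref{asm:weak}.}
\label{tbl:summary}
\medskip
\begin{tabular}{lll}
\toprule
Precondition & Learner & Result\\
\midrule
In-degrees at most $k-1$ & Pairwise elimination &
Finds $g$ within $(4\ell)^k$ evaluations\\
SCC sizes at most $k$ & Repeated sweeps &
Finds $g$ within $2^k\ell^{k+1}$ evaluations\\
Both, with $k=5$ & IPE & Is not a PAC learner\\
\bottomrule
\end{tabular}
\end{table}

Our learners find the optimum without identifying the decomposition. We have
not addressed the separate question of deciding whether a given set covers an
SO, which~\cite{YCC} studies under an additional condition on a deception
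rate. We also leave open whether the exponent of $\ell$ in
Theorem~\ref{thm:main} must grow with $k$.

\end{document}
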